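\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\OP}{\mathrm{OP}}
\newcommand{\ps}[1]{^{(#1)}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Algorithmic Separation between Constant-Depth and Logarithmic-Depth Neural Networks}
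\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ren, Wang and Lee found Boolean functions that a network of logarithmic depth learns by layerwise coordinate descent, and that no constant-depth network with smooth activations and controlled spectral norms approximates.
We give a short, self-contained proof of their theorem.

For the lower bound, we estimate the total influence of the network using one Taylor expansion per layer.
This removes all approximation theory and concentration from the argument, along with the assumptions of analyticity and polynomial width.
For bounded norms it applies up to depth of order $\sqrt{\log d}$, which is sharp.
For the upper bound, we follow the Fourier coefficients of the residual on a single event that is fixed before training starts.
\end{abstract}

\section{Introduction}

A depth separation is called \emph{algorithmic} when the deep network that outperforms the shallow ones is found by an efficient training procedure.
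Such a result needs two arguments about the same target: one showing that all shallow networks fail, and one showing that training succeeds.

\citet{RWL} obtained an algorithmic separation between constant and logarithmic depth on the hypercube $\{\pm1\}^d$.
Their targets are the \emph{deep quadratic functions}.
For $d=2^{L_*}$, the basic example is a weighted sum of the monomials
\[
  x_1x_2,\ x_3x_4,\ \dots;\qquad x_1x_2x_3x_4,\ x_5x_6x_7x_8,\ \dots;\qquad \dots;\qquad x_1x_2\cdots x_d,
\]
in which the $L_*$ levels carry equal Fourier mass.
Every monomial is a product of two from the level below, so a deep learner can find them one level at a time.
At least half of the mass lies at degree $\sqrt d$ or higher, which is what defeats shallow networks.

We reprove their separation, including the general lower and upper bounds behind it, for the same architectures and the same algorithm.
The tools are Taylor's formula, Parseval's identity, and the inequalities of Cauchy--Schwarz and Hoeffding.

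\begin{theorem}[Informal version of Theorems~\ref{thm:lb}, \ref{thm:ub} and \ref{thm:sep}]
Let $d=2^{L_*}$ be large.
\begin{itemize}
\item \textnormal{\textbf{(Lower bound)}}
Constant-depth networks stay at constant $L^2$ distance from every deep quadratic function, provided that their spectral norms and the first two derivatives of their activations are at most a small power of $d$.
The width may be arbitrary.
\item \textnormal{\textbf{(Upper bound)}}
Layerwise coordinate descent learns hierarchical staircase functions in polynomial time.
In particular, it learns every deep quadratic function with $L_*+1$ layers.
\end{itemize}
\end{theorem}

\subsection{Our contributions}

\paragraph{Total influence and lower bound.}
The original proof replaces each activation by a Chebyshev approximation on an interval.
It then has to control the inputs on which some preactivation leaves its interval.
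This takes subgaussian tail bounds, conditioning on the first layer that fails, moment bounds for the composed polynomials, and a backward recursion for the interval lengths.
We observe that no approximating polynomial has to be constructed, because the following estimate already confines the Fourier mass to low degrees.

\begin{lemma}[Informal version of Lemma~\ref{lem:influence}]
A network $f$ with $L$ layers, bounded spectral norms and smooth activations has total influence $\sum_S|S|\hat f(S)^2\le 2^{O(L^2)}$, whatever its width and input dimension.
\end{lemma}

The Taylor recursion that proves this lemma is adapted from Appendix~B.1 of \citet{RWL}.
There it yields a bound doubly exponential in $L$, which serves only as the input to a concentration inequality.
Our main point is that a bound of this kind finishes the proof.
A small change also makes the recursion linear, and this gives the exponent $L^2$.
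We do not recover their polynomial approximation lemma (their Lemma~2.2), which reaches inverse-polynomial accuracy.
The separation needs only constant accuracy.

\paragraph{Residual tracking and upper bound.}
The learning guarantee concerns the following class.
Write $\oplus$ for symmetric difference, and $\cK^{\oplus D}:=\{K_1\oplus\dots\oplus K_D: K_j\in\cK\}$.

\begin{definition}[Hierarchical staircase function; \citealp{RWL}]
Let $L,D,m$ be positive integers and $\kappa>0$.
Given $f:\{\pm1\}^d\to\R$ with spectrum $\cS_f:=\{S:\hat f(S)\ne0\}$, set
\[
  \cK_1:=\{\varnothing,\{1\},\dots,\{d\}\},\qquad
  \cK_{l+1}:=\cK_l\cup(\cK_l^{\oplus D}\cap\cS_f).
\]
We write $f\in\HS_{L,D,m,\kappa}$ if $\cS_f\subset\cK_L$, $|\cS_f|\le m$, and $|\hat f(S)|\ge\kappa$ for all $S\in\cS_f$.
\end{definition}

We keep the induction over layers of \citet{RWL}, and their insight that the first copy of a feature leaves nothing for later copies to fit.
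What changes is the bookkeeping.
Each coordinate update estimates one Fourier coefficient of the current residual, and between updates the residual is dominated by the target, coefficient by coefficient.
One inequality then covers new, repeated and irrelevant features alike.
There is no need to decompose the loss, to bound the weights, or to prove concentration uniformly over weights.
The sample bound improves as a by-product.

\subsection{Related work}

\paragraph{Depth separation and lower bounds.}
Separations in approximation power go back to \citet{ES} and \citet{Tel}; \citet{RWL} survey the algorithmic ones.
Passing from small total influence to low-degree concentration is a standard step in Boolean analysis \citep[Section~3.1]{OD}, and influence bounds are a classical way to limit shallow circuits \citep{LMN,Bop}.
For neural networks, \citet{ADKM} bound the influence of one sparsely activated ReLU layer, and \citet{LRWW} bound that of sigmoidal circuits in terms of the number of gates.
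Both bounds grow with the input dimension, whereas under spectral constraints ours does not.

\paragraph{Hierarchical learning and upper bounds.}
Learning high-degree monomials from lower-degree ones is the staircase mechanism of \citet{ABBBN}.
Deep quadratic functions and the layer-by-layer approach to them appear in Appendix~C of \citet{RDKL}.
Our view of a coordinate update as a correlation with the residual is the familiar one from matching pursuit \citep{MZ}.

\subsection{Notation and conventions}

Inputs $x$ are uniform on $\{\pm1\}^d$.
The characters $\chi_S(x):=\prod_{i\in S}x_i$, for $S\subset[d]$, are an orthonormal basis of $L^2$ and satisfy $\chi_S\chi_U=\chi_{S\oplus U}$.
We put $\hat g(S):=\E[g\chi_S]$.
The Euclidean and operator norms are $\norm{\cdot}$ and $\norm{\cdot}_\OP$.
Let $x_{\oplus i}$ be $x$ with bit $i$ flipped, and define the discrete gradient $\nabla g=(\nabla_ig)_{i\in[d]}$ by $\nabla_ig(x):=g(x_{\oplus i})-g(x)$.
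Since $\nabla_ig=-2\sum_{S\ni i}\hat g(S)\chi_S$, Parseval's identity gives
\begin{equation}\label{eq:influence}
  \E\norm{\nabla g}^2=4\sum_S|S|\,\hat g(S)^2 .
\end{equation}

\subsection{Outline}

Section~\ref{sec:lb} proves the lower bound, Section~\ref{sec:ub} the upper bound, and Section~\ref{sec:sep} the separation.
All three proofs are given in full.
Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:sharp}, which the separation does not use, shows that the depth range of the lower bound is sharp.

\section{Lower bound against constant-depth networks}
\label{sec:lb}

\subsection{Setup and main result}

The networks in this section have the form
\begin{equation}\label{eq:net}
  x\ps1:=x,\qquad
  x\ps{l+1}:=\phi_l\big(W\ps l x\ps l\big)\quad(l\in[L]),\qquad
  f_L(x):=\inprod{a}{x\ps{L+1}},
\end{equation}
where $\phi_l$ applies a function $\phi_{l,k}:\R\to\R$ to coordinate $k$.
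Biases are part of the $\phi_{l,k}$.
The hypotheses of \citet{RWL} are as follows.

\begin{assumption}\label{ass}
There are $C_W,C_\phi\ge1$ and universal constants $c_\phi>0$, $m_\phi\ge0$ with these properties.
\begin{enumerate}[(a)]
\item The depth $L$ is constant, the widths are $d^{O(1)}$, and $C_W,C_\phi\le d^{c_0}$ for some $c_0<2^{-2L-7}/L$.
\item We have $\norm a\le1$, and every $\norm{W\ps l}_\OP$ is at most $C_W$.
\item Every $\phi_{l,k}$ is $C^2$, and $|\phi_{l,k}(0)|$, $\sup|\phi_{l,k}'|$ and $\sup|\phi_{l,k}''|$ are at most $C_\phi$.
\item Every $\phi_{l,k}$ extends analytically to $|\mathrm{Im}\,z|<c_\phi$, with $|\phi_{l,k}(z)|\le C_\phi(1+|\mathrm{Re}\,z|)^{m_\phi}$ when $|\mathrm{Im}\,z|\le c_\phi/2$.
\end{enumerate}
\end{assumption}

Our lower bound uses neither (d) nor the width bound.
They are listed because the deep network of Section~\ref{sec:sep} has to satisfy them.
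Put
\[
  K:=C_WC_\phi,\qquad \Gamma:=4^LK^{L(L+3)}.
\]

\begin{lemma}[Total influence]\label{lem:influence}
Under Assumption~\ref{ass}(b) and (c), we have $\sum_S|S|\hat f_L(S)^2\le\Gamma$.
\end{lemma}

\begin{theorem}[Lower bound]\label{thm:lb}
Let $f_*:\{\pm1\}^d\to\R$ satisfy $\sum_{|S|\ge\sqrt d}\hat f_*(S)^2\ge1/3$.
If Assumption~\ref{ass}(b) and (c) hold and $\Gamma\le\sqrt d/16$, then $\norm{f_L-f_*}_{L^2}\ge1/4$.
For all large $d$, this applies to every network satisfying Assumption~\ref{ass}.
\end{theorem}

\begin{remark}
The last sentence is Theorem~2.1 of \citet{RWL}.
When $K$ is constant, the condition on $\Gamma$ allows every depth $L\le c\sqrt{\log d}$, for some $c=c(K)>0$.
\end{remark}

\subsection{Proof}

\begin{proof}[Proof of Lemma~\ref{lem:influence}]
Fix $x\in\{\pm1\}^d$ and evaluate all gradients at $x$.
Define
\[
  s_l:=\max_{\norm v\le1}\big\|\nabla\inprod{v}{x\ps l}\big\|,
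\]
so that $s_1=2$.
We will show that $s_{l+1}\le2K^{l+1}s_l$.

Let $u_{ki}:=\nabla_i(W\ps lx\ps l)_k$ be the change in the $k$-th preactivation when bit $i$ is flipped.
Then
\begin{equation}\label{eq:rowcol}
  \sum_iu_{ki}^2\le(C_Ws_l)^2\quad\text{for each }k,\qquad
  \sum_ku_{ki}^2\le(2C_WK^{l-1})^2\quad\text{for each }i.
\end{equation}
The first bound holds because the rows of $W\ps l$ have norm at most $C_W$.
The second holds because $\norm{x_{\oplus i}-x}=2$ and each layer is $K$-Lipschitz.

Let $\beta_k$ be the value of $\phi_{l,k}'$ at the $k$-th preactivation of the fixed input $x$.
For $\norm v\le1$, Taylor's formula gives
\[
  \nabla_i\inprod{v}{x\ps{l+1}}=\sum_kv_k\beta_ku_{ki}+e_i,\qquad
  |e_i|\le\frac{C_\phi}{2}\sum_k|v_k|u_{ki}^2 .
\]
The linear term equals $\nabla_i\inprod{v'}{x\ps l}$ for the constant vector $v':=(W\ps l)^\top(v_k\beta_k)_k$.
As $\norm{v'}\le K$, these terms form a vector of norm at most $Ks_l$.
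For the remainders, Cauchy--Schwarz and \eqref{eq:rowcol} give\footnote{This is the classical way to bound an entrywise product of matrices by a row norm times a column norm; see \citet[Section~5.5]{HJ}.}
\[
  \norm e^2
  \le\frac{C_\phi^2}{4}\sum_i\Big(\sum_ku_{ki}^2\Big)\Big(\sum_kv_k^2u_{ki}^2\Big)
  \le K^{2l}\sum_kv_k^2\sum_iu_{ki}^2
  \le(K^{l+1}s_l)^2 .
\]
Hence $s_{l+1}\le(K+K^{l+1})s_l\le2K^{l+1}s_l$.
Iterating, $\norm{\nabla f_L(x)}^2\le s_{L+1}^2\le4\Gamma$.
Now average over $x$ and use \eqref{eq:influence}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $\Pi$ be the orthogonal projection onto the characters of degree at least $\sqrt d$.
Lemma~\ref{lem:influence} gives $\norm{\Pi f_L}_{L^2}^2\le\Gamma/\sqrt d\le1/16$, and so
\[
  \norm{f_L-f_*}_{L^2}\ge\norm{\Pi f_*}_{L^2}-\norm{\Pi f_L}_{L^2}\ge\frac1{\sqrt3}-\frac14>\frac14 .
\]
Under Assumption~\ref{ass}(a), we have $K\le d^{2c_0}$ and $2c_0L(L+3)<(L+3)2^{-2L-6}\le1/64$.
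Thus $\Gamma\le4^Ld^{1/64}$, which is below $\sqrt d/16$ for large $d$.
\end{proof}

\section{Upper bound for logarithmic-depth networks}
\label{sec:ub}

Fix a target $f_*\in\HS_{L,D,m,\kappa}$ with $\norm{f_*}_{L^2}\le1$ and spectrum $\cS_*$.
We may assume $\kappa\le1$.
Otherwise $f_*=0$, and the algorithm below never moves a weight.

\subsection{Setup and main result}

The learner and its training are those of \citet{RWL}.
Layer $l\in[L]$ receives $x\ps l:=(x,y\ps{l-1})\in\R^{d+m}$, where $y\ps0:=0$.
For each of the $M:=\sum_{j\le D}\binom{d+m}{j}$ sets $H\subset[d+m]$ with $|H|\le D$, taken in a fixed order, the layer has a weight $w\ps l_H$ and a feature $z\ps l_H$.
The features and the readout of the layer are
\begin{equation}\label{eq:learner}
  z\ps l_H:=\prod_{j\in H}x\ps l_j,\qquad f\ps l:=\sum_Hw\ps l_Hz\ps l_H .
\end{equation}
The output $y\ps l\in\R^m$ lists the first $m$ terms $w\ps l_Hz\ps l_H$ with nonzero weight, padded with zeros if there are fewer.
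The model computes $f:=f\ps L$.

\begin{alg}[Layerwise one-pass coordinate descent]\label{alg}
All weights start at zero.
For $l=1,\dots,L$, draw $N$ fresh independent samples $(x,f_*(x))$, and let $\hat\E\ps l$ denote the average over them.
Then visit each $H$ once, in order, and do the following.
\begin{enumerate}
\item Take $T$ gradient steps of size $\eta$ on $\frac12\hat\E\ps l(f_*-f\ps l)^2$ in the single variable $w\ps l_H$.
\item If $|w\ps l_H|\le\lambda_w$, reset it to zero.
\end{enumerate}
\end{alg}

\begin{theorem}[Upper bound]\label{thm:ub}
Let $\eps_*,\delta\in(0,0.1)$ and $\gamma:=\min\{(\kappa/4)^{D+1},\,\eps_*/\sqrt m\}$.
Run Algorithm~\ref{alg} with
\[
  \lambda_w=2^{-D-1}\kappa,\qquad
  \eta=2^{-2D},\qquad
  N\ge\frac{8m}{\gamma^2}\log\frac{2LMm}{\delta},\qquad
  T\ge\Big(\frac4\kappa\Big)^{2D}\log\frac2\gamma .
\]
With probability at least $1-\delta$, the output $f$ has spectrum $\cS_*$ and satisfies $\norm{f-f_*}_{L^2}\le\eps_*$.
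\end{theorem}

\begin{remark}
Theorem~3.1 of \citet{RWL} takes $D$ constant and has the same $\lambda_w$ and $\eta$.
In our notation it asks for
$N\gtrsim M^2\kappa^{-2D-2}\gamma^{-2}\log(LM/\delta)$ and
$T\gtrsim\kappa^{-2D}\log\max\{m/\eps_*,1/\kappa\}$.
Since $m\le M$, these conditions imply ours.
In the sample size, the factor $M^2\kappa^{-2D-2}$ has become $m$.
\end{remark}

\subsection{Proof}

If $\varnothing\in\cK$, then $\cK^{\oplus D}$ consists of the symmetric differences of at most $D$ distinct nonempty members of $\cK$.
So the family $\cC:=(\cK_1\cup\cS_*)^{\oplus D}$, which does not depend on the samples, has at most $M$ members.
Consider the event
\begin{equation}\label{eq:event}
  \big|\hat\E\ps l[\chi_S\chi_U]\big|\le\frac{\gamma}{2\sqrt m}
  \qquad\text{for all }l\in[L],\ S\in\cC,\ U\in\cS_*\setminus\{S\}.
\end{equation}
Each product $\chi_S\chi_U$ here is a uniform sign.
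By Hoeffding's inequality and a union bound, \eqref{eq:event} fails with probability at most $2LMm\,e^{-N\gamma^2/(8m)}\le\delta$.
We assume from now on that it holds, and the rest of the proof is deterministic.

Call a layer \emph{clean} if its terms $w\ps l_Hz\ps l_H$ with nonzero weight are functions $c_S\chi_S$ for distinct sets $S\in\cS_*$, with $|c_S-\hat f_*(S)|\le\gamma$.
We say that the layer \emph{stores} these sets.
Because $\gamma<\kappa/2$, the stored coefficients satisfy $\kappa/2\le|c_S|\le2$.

\begin{lemma}[One-pass coordinate descent]\label{lem:pass}
After every visit, the layer being trained is clean.
If the visited feature is a nonzero multiple of $\chi_S$ with $S\in\cS_*$, the layer stores $S$ from then on.
\end{lemma}

\begin{proof}
We use induction over the visits; a layer with zero weights is clean.
Consider the visit to $H$ in layer $l$, and drop the superscript $l$.
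If $z_H\equiv0$, the weight stays at zero.
Otherwise $z_H$ is a product of at most $D$ factors, each an input bit or a term of the clean previous layer.
Hence
\[
  z_H=\alpha\chi_S\qquad\text{with}\quad S\in\cC,\quad(\kappa/2)^D\le|\alpha|\le2^D .
\]
Let $r$ be $f_*$ minus the readout of the layer just before the visit.
By cleanness, $|\hat r(U)|\le\gamma$ if $U$ is stored, and $\hat r(U)=\hat f_*(U)$ if it is not.
Thus $|\hat r(U)|\le|\hat f_*(U)|\le1$ for all $U$, and $\sum_U|\hat r(U)|\le\sqrt m$ by Cauchy--Schwarz.
Expanding $r$ in characters and using \eqref{eq:event}, we find that $b:=\hat\E[r\chi_S]$ satisfies $|b-\hat r(S)|\le\gamma/2$.

Since $\chi_S^2=1$, a gradient step is $w_H\leftarrow w_H-\eta\alpha(\alpha w_H-b)$, where $(\kappa/4)^{2D}\le\eta\alpha^2\le1$.
After $T$ steps we have $\alpha w_H=(1-q)b$, with $q:=(1-\eta\alpha^2)^T\in[0,\gamma/2]$.
Therefore
\begin{equation}\label{eq:key}
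  |\alpha w_H-\hat r(S)|\le|b-\hat r(S)|+q|\hat r(S)|\le\gamma .
\end{equation}
There are two cases.
\begin{itemize}
\item If $S\in\cS_*$ is not yet stored, then $\hat r(S)=\hat f_*(S)$, so $|w_H|\ge2^{-D}(\kappa-\gamma)>\lambda_w$.
The weight is kept, and by \eqref{eq:key} the layer is clean with $c_S=\alpha w_H$.
\item If $S$ is already stored or $S\notin\cS_*$, then $|\hat r(S)|\le\gamma$, so $|w_H|\le2\gamma(2/\kappa)^D\le\lambda_w$.
The weight is reset, and the layer is unchanged.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
A clean layer has at most $m$ nonzero weights, so it passes on all its terms.
We claim that layer $l$ stores every set in $\cK_{l+1}\cap\cS_*$.
Each nonempty $U\in\cK_l$ is a singleton or, by induction, is stored in layer $l-1$.
So some coordinate of $x\ps l$ is a nonzero multiple of $\chi_U$.
It follows that for each $S\in\cK_{l+1}\subset\cK_l^{\oplus D}$, some feature $z\ps l_H$ is a nonzero multiple of $\chi_S$.
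Lemma~\ref{lem:pass} now gives the claim.

Since $\cS_*\subset\cK_L\subset\cK_{L+1}$, the last layer stores all of $\cS_*$.
Thus $f=\sum_{S\in\cS_*}c_S\chi_S$ with every $c_S\neq0$, and $\norm{f-f_*}_{L^2}\le\gamma\sqrt m\le\eps_*$.
\end{proof}

\section{The depth-separation theorem}
\label{sec:sep}

It remains to apply both bounds to the same targets.
We describe these by partitions; the permutations in Definition~4.1 of \citet{RWL} specify which blocks are paired.

\begin{definition}[Deep quadratic function]
Let $d=2^{L_*}$ with $L_*\ge1$.
Let $\cP_0$ be the partition of $[d]$ into singletons, and obtain $\cP_l$ by merging the blocks of $\cP_{l-1}$ in pairs, in any way.
The associated deep quadratic function is
\[
  f_*:=L_*^{-1/2}\sum_{l=1}^{L_*}2^{-(L_*-l)/2}\sum_{S\in\cP_l}\chi_S .
\]
\end{definition}

\begin{fact}\label{fact}
Such an $f_*$ lies in $\HS_{L_*+1,\,2,\,d-1,\,\kappa}$ with $\kappa=\sqrt{2/(L_*d)}$.
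It has $\norm{f_*}_{L^2}=1$ and $\sum_{|S|\ge\sqrt d}\hat f_*(S)^2\ge1/2$.
\end{fact}

\begin{proof}
The partition $\cP_l$ has $2^{L_*-l}$ blocks of size $2^l$.
So there are $d-1$ terms, the smallest coefficient occurs at $l=1$, and each level has mass $1/L_*$.
At least half of the levels have $l\ge L_*/2$.
Finally, $\cP_l\subset\cK_{l+1}$ by induction on $l$.
\end{proof}

\begin{theorem}[Depth separation]\label{thm:sep}
Let $d=2^{L_*}$ be sufficiently large, and let $f_*$ be any deep quadratic function.
\begin{enumerate}[(a)]
\item Every network satisfying Assumption~\ref{ass} has $\norm{f_L-f_*}_{L^2}\ge1/4$.
\item Let $\eps_*,\delta\in(0,0.1)$.
Train the learner \eqref{eq:learner} with $L_*+1$ layers by Algorithm~\ref{alg}, taking the parameters from Theorem~\ref{thm:ub} and Fact~\ref{fact}.
With probability at least $1-\delta$, the output satisfies $\norm{f-f_*}_{L^2}\le\eps_*$.

On the same event, the trained weights can be converted in polynomial time into a network \eqref{eq:net} of depth $L_*+3$ and width below $2d$ that computes $f$.
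This network satisfies Assumption~\ref{ass}(b)--(d) with $C_W=3$, $C_\phi=2$ and $c_\phi=m_\phi=1$.
\end{enumerate}
\end{theorem}

\begin{remark}
This is Theorem~4.1 of \citet{RWL}.
The converted network meets every hypothesis other than constant depth in the same sense as theirs: its width is polynomial, and $C_W,C_\phi$ are absolute constants, hence at most $d^{c_0}$ for any fixed $c_0>0$ and large $d$.
\end{remark}

\begin{proof}
By Fact~\ref{fact} and Theorems~\ref{thm:lb} and~\ref{thm:ub}, only the conversion is left.
Every nonzero feature of the trained learner has the form $\alpha\chi_S$.
Propagating the pairs $(\alpha,S)$ through the layers yields the expansion $f=\sum_{S\in\cS_*}c_S\chi_S$ in polynomial time.
Sorting its sets by size recovers the partitions $\cP_l$.

For $l\in[L_*]$, let layer $l$ of the new network output $\chi_S$ for all $S\in\cP_0\cup\dots\cup\cP_l$.
It copies its inputs using identity activations, and it computes the character of each block of $\cP_l$ from those of its two halves by
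\[
  \sigma\tau=-\cos\big(\tfrac\pi2(\sigma+\tau)\big),\qquad\sigma,\tau\in\{\pm1\}.
\]
(Cosine neurons are also what \citealp{RWL} use.)
The pairs of halves are disjoint, so $\norm{W\ps l}_\OP^2\le1+\pi^2/2<9$.
Append three layers with identity activations and weight matrices $2I$, $I$, $I$.
Take $a_S:=c_S/2$ on $\cS_*$ and $a_S:=0$ on singletons.
The network computes $f$, and $\norm a=\norm f_{L^2}/2\le1$.
Both $z$ and $-\cos z$ are entire, satisfy Assumption~\ref{ass}(c), and have modulus at most $2(1+|\mathrm{Re}\,z|)$ when $|\mathrm{Im}\,z|\le1/2$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The separation of \citet{RWL} rests on two estimates.
A smooth layer enlarges discrete gradients by a factor that does not depend on dimension or width, and a coordinate update recovers one Fourier coefficient of the residual.
The first estimate, together with Appendix~\ref{app:sharp}, shows that representing a deep quadratic function under constant norm bounds takes depth $\Theta(\sqrt{\log d})$.
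We do not know whether gradient-based training of a network \eqref{eq:net} can succeed at that depth.

\appendix

\section{Sharpness of the lower bound}
\label{app:sharp}

For constant $C_W$ and $C_\phi$, Theorem~\ref{thm:lb} excludes depths up to $c\sqrt{\log d}$.
Here we give a matching construction.
It uses the identity
\[
  \sigma_1\cdots\sigma_p=\cos\big(\tfrac\pi2(p-\sigma_1-\dots-\sigma_p)\big),\qquad\sigma_j\in\{\pm1\},
\]
and Sylvester's Hadamard matrices $Q_n\in\{\pm1\}^{n\times n}$, which exist when $n$ is a power of two and satisfy $\norm{Q_n}_\OP=\sqrt n$.
Computing a parity along all rows of a Hadamard matrix is a device that also appears in Appendix~C of \citeauthor{Prod}.

\begin{lemma}
Every deep quadratic function is computed exactly by a network \eqref{eq:net} of depth $3\lceil\sqrt{L_*}\rceil$ and width at most $2d$ that satisfies Assumption~\ref{ass}(b)--(d) with $C_W=3$, $C_\phi=2$ and $c_\phi=m_\phi=1$.
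\end{lemma}

\begin{proof}
Let $k:=\lceil\sqrt{L_*}\rceil$ and $n:=2^k$, and let $\cP_l$ be empty for $l>L_*$.
The \emph{state at level $h$} is the vector with the plain entries $\chi_S$ for $S\in\cP_1\cup\dots\cup\cP_h$, and the scaled entries $\sqrt n\,\chi_S$ for $S\in\cP_h$.
Applying $k$ linear layers $\sqrt2\,I$ to $x$ gives the state at level $0$.

Two layers lead from level $h$ to level $h+k$.
The first copies the plain entries and has two kinds of shifted cosine neurons.
\begin{itemize}
\item For $j\in[k]$ and $U\in\cP_{h+j}$, one neuron puts weight $\pi/(2\sqrt n)$ on the $2^j$ scaled entries with $S\subset U$, and outputs $\chi_U$.
For fixed $j$ these rows have disjoint supports, so together they have squared operator norm at most $(\pi^2/4)2^j/n$.
\item For $U\in\cP_{h+k}$, a group of $n$ neurons applies $\pi Q_n/(2\sqrt n)$ to the $n$ scaled entries with $S\subset U$.
Each outputs $\chi_U$ once a fixed sign is absorbed into its activation.
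Together these rows have squared operator norm at most $\pi^2/4$.
\end{itemize}
The copies and the cosine neurons read disjoint coordinates, and $\sum_{j\le k}2^j/n<2$.
So the layer has squared operator norm at most $3\pi^2/4<9$, and its width is at most $(d-1)+d$.
The second layer is linear with norm one.
It replaces each group by its sum divided by $\sqrt n$, and copies the other entries.

After $k$ such rounds the level is $k^2\ge L_*$, so the state contains every character of $f_*$.
The unit vector $a_S:=\hat f_*(S)$ reads out $f_*$.
All activations are the identity or shifted cosines, and they satisfy (c) and (d) as in the proof of Theorem~\ref{thm:sep}.
\end{proof}

\begin{remark}
The bound on second derivatives cannot be dropped from Theorem~\ref{thm:lb}.
Take one layer with $W=Q_d/\sqrt d$, $a=d^{-1/2}(1,\dots,1)$, and activations $\pm d^{-1/2}\cos\big(\frac\pi2(d-\sqrt d\,z)\big)$.
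These are $\frac\pi2$-Lipschitz, and for suitable signs the network computes $x_1\cdots x_d$.
\end{remark}

\end{document}
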